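# Crowdsourced WiFi Meets 5G: A Short Proof, with Corrections, of the Hao–Duan Pricing Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Duan study a congested 5G network whose subscribers may also buy crowdsourced WiFi from a second operator. We give a short proof of their main result under their assumptions: uniform congestion sensitivities, equal access benefits, and coordination of users on the largest WiFi share. In every pure-strategy equilibrium, the 5G operator earns at least his former profit. Suppose that WiFi has subscribers, which is guaranteed below a sharp cost threshold. Then he earns strictly more, unless his former price is a second best reply. With large capacity he raises his price, and all users except the most sensitive type lose strictly. If some users remain unserved, he lowers his price. The proof uses one demand formula, the intermediate value theorem, and one price deviation per conclusion. The original statements overlook three exceptions, and we show by example that none can be removed.

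**Index Terms.** Network economics, crowdsourced WiFi, congestion, pricing games.

## 1 Introduction

A crowdsourced WiFi network pools its members' home access points. Each new member enlarges its coverage and takes traffic off the cellular network. Hao and Duan [1] asked how such a network affects a 5G operator who does not control it. Their main result, stated in their Lemma 3 and Propositions 4–10, has three parts. The operator gains, he raises or lowers his price according to his capacity, and the users may all lose.

Two difficulties make the analysis in [1] long.

- *Demand is implicit.* Subscriptions are described by a five-region diagram and by roots of cubic and quartic equations.
- *Profit is not concave.* The comparisons go through a piecewise profit function, separate treatments of full and partial participation, and the derivative of an expression with nested radicals.

The model builds on the congestion cost of [2] and the coverage model of [3]. Add-ons of fixed quality are studied in [4], [5], and [6] shows in a different model that extra unlicensed spectrum can hurt users. We know of no proof of the present results other than that in [1].

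We reuse three ideas from [1], proving all that we need: the deviation to the former price, the load identity under partial participation (Appendix B there), and the highest price that serves everyone (Appendices C–E). Describing a network good by its inverse demand goes back to Rohlfs [7]. Comparing largest solutions without computing them is the method of Milgrom and Roberts [8].

Our contributions are as follows.

- *A proof that computes no demand roots.* One formula covers full and partial participation. A single inequality at a trial WiFi share then bounds 5G demand from below. One trial share settles large and medium capacity together. For small capacity, we scale up the current share.
- *Exact exceptions.* The strict conclusions of [1] fail in three situations: WiFi has no subscribers, the 5G operator is indifferent to returning to his former price, or (for payoffs) the user is of the most sensitive type. We therefore cannot prove them as printed. We prove them in every remaining case, and we obtain the price cut without the cost interval required in [1].

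| Conclusion | In [1] | Here |
|---|---|---|
| Profit does not fall | Lemma 3 | Lemma 2 |
| Profit rises, small or medium capacity | Prop. 4 | Lemma 2, Prop. 1 |
| Price and profit rise, large or medium capacity | Props. 5, 6, 8 | Lemma 2, Prop. 2 |
| Users lose, large capacity | Prop. 7 | Lemma 2, Prop. 3 |
| Price falls, small capacity | Prop. 9 | Prop. 4 |
| Profit does not fall, congested WiFi | Prop. 10 | Prop. 5 |

Like [1], we describe equilibria and do not prove that one exists for all parameters.

Section 2 gives the model and Section 3 solves the benchmark. Sections 4 and 5 contain the main proof. Section 6 gives examples, Section 7 treats congested WiFi, and Section 8 concludes. The appendix matches our hypotheses with those of [1].

## 2 System Model and Problem Formulation

There is a mass $N$ of users, with congestion sensitivity $\theta$ uniform on $[0,1]$. The 5G capacity is $Q$. As in the pricing analysis of [1], both networks give the same access benefit $V$, which exceeds the reservation payoff $\bar u$.

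We measure money in units of $N/Q$, subtract $\bar u$ from payoffs, and divide profits by $N$. Capacity then enters through
$$v=(V-\bar u)Q/N>0 .$$

### 2.1 Benchmark Without WiFi

The 5G operator posts a price $p_1\ge0$. If a fraction $s$ subscribes, a subscriber of type $\theta$ gets $v-p_1-s\theta$, and the operator earns $p_1s$. A user subscribes when his payoff is nonnegative.

### 2.2 Model With Crowdsourced WiFi

A fraction $x_1$ buys 5G only, and a fraction $x_2$ also buys WiFi at price $p_2$. WiFi coverage is $\alpha x_2$, where $0<\alpha<1$. The total subscription and the 5G load are
$$s=x_1+x_2,\qquad L=s-\alpha x_2^2 .$$
The payoffs from 5G only and from 5G+WiFi are
$$u_1(\theta)=v-p_1-L\theta,\qquad u_2(\theta)=u_1(\theta)+\alpha x_2L\theta-p_2 .$$
The operators earn $\pi_1=p_1s$ and $\pi_2=(p_2-c)x_2$, where $c\ge0$ is the WiFi deployment cost. The game has two stages.

- Stage I: The operators simultaneously choose $p_1\ge0$ and $p_2\ge c$.
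- Stage II: A user subscribes if $\max\{u_1,u_2\}\ge0$, and a subscriber adds WiFi if $u_2>u_1$. If several pairs $(x_1,x_2)$ are consistent with these choices, the one with the largest $x_2$ is selected, as in [1].

As in [1], a price $p_1\ge v$ attracts nobody. An *equilibrium* is a pure-strategy Nash equilibrium of Stage I, and stars mark its values. We call it *active* if $x_2^*>0$.

## 3 Equilibrium Analysis of the Benchmark

We index each price $p_1<v$ by
$$\ell=\sqrt{v-p_1}>0 .$$
Without WiFi, the subscribers form an interval $[0,s]$ whose last member gets $\ell^2-s^2$. Hence $s=\min\{1,\ell\}$, and the profit is $(v-\ell^2)\min\{1,\ell\}$. The derivative of $(v-\ell^2)\ell$ is $v-3\ell^2$. So the profit has the unique maximizer $\ell=\bar x$, and the benchmark subscription, price and profit are
$$\bar x=\min\{1,\sqrt{v/3}\},\qquad \bar p=v-\bar x^2,\qquad \bar\pi=\bar p\,\bar x>0 .$$

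## 4 Stage II Analysis With Crowdsourced WiFi

For $z\in[0,1]$ define
$$P(\ell,z)=\alpha z\,m\,(m+\alpha z^2-z),\qquad\text{where } m=\min\{\ell,\,1-\alpha z^2\},$$
$$B(z)=\alpha z(1-\alpha z^2)(1-z).$$
Both functions are continuous. Since $0<m\le1-\alpha z^2$,
$$P(\ell,z)\le B(z),\quad\text{with equality if }\ell\ge1-\alpha z^2. \tag{1}$$
The next lemma identifies $P(\ell,\cdot)$ as the inverse demand for WiFi.

**Lemma 1.** *Given $\ell>0$ and $p_2\ge0$, the consistent outcomes of Stage II are exactly those with $x_2\in[0,1]$ such that*
$$L=\min\{\ell,\,1-\alpha x_2^2\},\quad\text{equivalently}\quad s=\min\{1,\,\ell+\alpha x_2^2\}, \tag{2}$$
*and either $x_2=0$ or $P(\ell,x_2)=p_2$. In each of them, type $s$ gets $\ell^2-L^2$.*

*Proof.* In a consistent outcome $s>0$, since otherwise $u_1=\ell^2>0$. Thus $L\ge(1-\alpha)s>0$. Both payoffs decrease strictly in $\theta$, so the subscribers form $[0,s]$.

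If $x_2=0$, type $s$ gets $u_1(s)=\ell^2-L^2$. If $x_2>0$, then $u_2-u_1$ increases strictly from $-p_2\le0$. The WiFi users therefore form $(x_1,s]$, with $p_2=\alpha x_2Lx_1$, and type $s$ again gets
$$u_2(s)=\ell^2-Ls+\alpha x_2L(s-x_1)=\ell^2-L^2 .$$
This payoff is nonnegative, and it is zero if $s<1$. Since $s\le1$ means $L\le1-\alpha x_2^2$, we obtain (2). Substituting $x_1=L+\alpha x_2^2-x_2$ turns $p_2=\alpha x_2Lx_1$ into $p_2=P(\ell,x_2)$.

Conversely, assume the stated conditions. If $x_2>0$, then $\alpha x_2Lx_1=p_2$, so $x_1\ge0$ and exactly the types above $x_1$ prefer to add WiFi. If $x_2=0$, no type does. By the same computation, type $s$ gets $\ell^2-L^2$, which is nonnegative and vanishes if $s<1$. So the subscribers are exactly $[0,s]$. ∎

The consistent values of $x_2$ form a compact set containing $0$, so a largest one exists. We will only need to bound it from below.

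**Corollary 1.** *If $0<z\le1$ and $P(\ell,z)\ge p_2$, the selected outcome has*
$$x_2\ge z\qquad\text{and}\qquad s\ge\min\{1,\,\ell+\alpha z^2\}.$$

*Proof.* We have $P(\ell,1)\le B(1)=0\le p_2$. By the intermediate value theorem, $P(\ell,\cdot)$ takes the value $p_2$ in $[z,1]$. Apply Lemma 1. ∎

## 5 Equilibrium Analysis of the Operators' Prices

Let
$$c^*=\max_{0\le z\le1}P(\bar x,z)$$
be the highest WiFi price that attracts users when 5G costs $\bar p$. It is positive, because $P(\bar x,z)>0$ for small $z>0$.

**Lemma 2.** *Every equilibrium has $\pi_1^*\ge\bar\pi$. An inactive equilibrium has $p_1^*=\bar p$. If $c<c^*$, every equilibrium is active.*

*Proof.* Let $y$ be the WiFi share at the prices $(\bar p,p_2^*)$. The 5G operator can deviate to $\bar p$, so (2) gives
$$\pi_1^*\ \ge\ \bar p\,\min\{1,\,\bar x+\alpha y^2\}\ \ge\ \bar\pi . \tag{3}$$
In particular $p_1^*<v$. If $x_2^*=0$, then $\pi_1^*$ is the benchmark profit at $p_1^*$, so (3) forces $p_1^*=\bar p$. If also $c<c^*$, the WiFi operator earns zero but could earn a positive profit by charging $c^*$, by Corollary 1. This is impossible in equilibrium. ∎

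The four propositions below hold for active equilibria at any cost. By Lemma 2, activity is automatic when $c<c^*$.

**Proposition 1.** *Let $v<3$. An active equilibrium has $\pi_1^*>\bar\pi$, unless $\bar p$ is a second best reply to $p_2^*$ at which WiFi has no subscribers.*

*Proof.* Here $\bar x<1$. Equality throughout (3) therefore means that $\bar p$ is a best reply and $y=0$. Since $x_2^*>0$, this reply differs from $p_1^*$. ∎

The gain is thus strict if the operator's best reply is unique, or if he keeps his former price whenever it remains optimal.

### 5.1 Large and Medium 5G Capacity

Let $\hat z\in(0,1)$ maximize $B$, and consider the condition
$$1-\alpha\hat z^2<\bar x . \tag{4}$$
It holds for large capacity, $v\ge3$, because then $\bar x=1$. It also holds under the medium-capacity hypotheses of [1], as checked in the appendix. By (1), it implies $c^*=B(\hat z)$.

**Proposition 2.** *Under (4), every active equilibrium has $p_1^*>\bar p$ and $\pi_1^*>\bar\pi$.*

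*Proof.* Put $\hat\ell=1-\alpha\hat z^2$. By (1) and Lemma 1,
$$P(\hat\ell,\hat z)=B(\hat z)\ge B(x_2^*)\ge p_2^* .$$
By Corollary 1, everyone subscribes at the 5G price $v-\hat\ell^2$. Hence
$$p_1^*\ \ge\ \pi_1^*\ \ge\ v-\hat\ell^2\ >\ v-\bar x^2\ =\ \bar p\ \ge\ \bar\pi .\qquad∎$$

With Lemma 2, this gives $p_1^*\ge\bar p$ in every equilibrium under (4), active or not.

**Proposition 3.** *Let $v\ge3$. In an active equilibrium, every type $\theta<1$ is strictly worse off than in the benchmark. Type $1$ gets the reservation payoff in both.*

*Proof.* The benchmark payoff is $1-\theta$. Let $\ell$ and $L$ take their equilibrium values. If $L<\ell$, then $L=1-\alpha(x_2^*)^2$ by (2), so $P(L,x_2^*)=P(\ell,x_2^*)=p_2^*$. By Corollary 1, everyone would subscribe at the higher price $v-L^2$, a profitable deviation.

Hence $L=\ell$, and the last subscriber gets zero by Lemma 1. The payoff $\max\{0,u_1,u_2\}$ thus vanishes at $\theta=1$, and its slopes lie in $[-L,0]$. It is therefore at most $L(1-\theta)$, where $L\le1-\alpha(x_2^*)^2<1$. ∎

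In words, the operator holds the most sensitive user to the reservation payoff. The other users keep only their advantage over that user, and this advantage shrinks with congestion.

### 5.2 Small 5G Capacity

**Proposition 4.** *An active equilibrium with $s^*<1$ has $p_1^*<\bar p$. In particular, if $\alpha<1-\sqrt v$, every active equilibrium has $p_1^*<\bar p$.*

*Proof.* Write $z=x_2^*$ and $\ell=\sqrt{v-p_1^*}$, so that $z\le s^*=\ell+\alpha z^2<1$. Suppose $p_1^*\ge\bar p$. Then $\ell^2\le v/3$.

For $\lambda>1$ close to $1$, we still have $\lambda z<1$ and $\lambda\ell+\alpha\lambda^2z^2<1$. Thus
$$P(\lambda\ell,\lambda z)=\lambda^3\alpha z\ell\,(\ell+\lambda\alpha z^2-z)\ \ge\ \lambda^3p_2^*\ \ge\ p_2^* .$$
By Corollary 1, the price $v-\lambda^2\ell^2$ earns at least
$$G(\lambda)=(v-\lambda^2\ell^2)(\lambda\ell+\alpha\lambda^2z^2).$$
Now $G(1)=\pi_1^*$ and
$$G'(1)=\ell(v-3\ell^2)+2\alpha z^2(v-2\ell^2)>0,$$
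so a small price cut is profitable, a contradiction.

Finally, if $\alpha<1-\sqrt v$, then (2) gives $s^*\le\sqrt v+\alpha<1$. ∎

## 6 Exact Examples

Sections 4 and 5 do not depend on this section. Its purpose is to show that the effects above occur and that the exceptions are needed.

**Example 1 (active equilibria).** Let $\alpha=7/9$, $v\ge27/64$ and $0\le c\le21/256$. We claim that
$$p_1=v-\tfrac{81}{256},\qquad p_2=\tfrac{21}{256}$$
is an equilibrium, with $\ell=9/16$, $x_2=3/4$ and $s=1$.

On $[0,3/4]$ we have $P(\ell,z)=\alpha\ell(\ell z-z^2+\alpha z^3)$, which increases strictly because $3\alpha\ell>1$. On $[3/4,1]$ we have $P(\ell,z)=B(z)$, and both $B(z)$ and $zB(z)$ decrease strictly. So $P(\ell,\cdot)$ has its unique maximum at $3/4$, with value $p_2$.

A higher WiFi price therefore attracts nobody. A lower one gives a share $z>3/4$ and the smaller profit $zB(z)-cz$.

A lower 5G price cannot add subscribers. A higher one lowers $\ell$, which lowers positive values of $P$ weakly, and strictly at $z=3/4$. WiFi then has no users, and the 5G profit is at most $\bar\pi$. Finally, $v-\bar\pi=\bar x^2(3-2\bar x)$ increases with $\bar x$ and equals $81/256$ at $\bar x=3/8$, that is, at $v=27/64$. Hence $\pi_1=p_1\ge\bar\pi$, which proves the claim.

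- For $v\ge3$, the price rises and every type $\theta<1$ loses. Type $1$ does not lose, contrary to the wording of [1, Prop. 7].
- For $v=3/4$, we have $\bar\pi=\frac14<\pi_1=p_1=\frac{111}{256}<\frac12=\bar p$. The operator cuts his price and gains strictly.
- For $v=27/64$, we have $\pi_1=\bar\pi$, however small $c$ is. This contradicts [1, Prop. 4], so the exception in Proposition 1 is necessary.

**Example 2 (inactive equilibria).** If $c\ge c^*$, then $(\bar p,\,c+1)$ is an equilibrium. Since $P\le B<1$, the 5G operator faces benchmark demand at every price. The WiFi operator can attract users only at a price at most $c^*\le c$, so he cannot profit.

Here the 5G price, the 5G profit and all user payoffs equal their benchmark values. The threshold in Lemma 2 is therefore sharp, and no strict comparison holds in all equilibria once $c\ge c^*$.

## 7 Extension to Congested WiFi

In [1], WiFi congestion is modelled by subtracting a term $\alpha x_2\beta\theta$ from $u_2$. The weak profit comparison needs no information about $u_2$.

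**Proposition 5.** *Let $\theta$ have any distribution on $[0,1]$, and let $u_2$ be arbitrary. Let $\bar p$ be an optimal benchmark price, with subscription $\bar x$. Then every equilibrium has $\pi_1^*\ge\bar p\,\bar x$.*

*Proof.* Let the 5G operator deviate to $\bar p$, and suppose that $s<\bar x$. Then $L\le s<\bar x$. Every benchmark subscriber gets at least his former payoff from 5G alone, so he subscribes. This gives $s\ge\bar x$, a contradiction. The deviation thus earns at least $\bar p\,\bar x$. ∎

## 8 Conclusion

In the model of Section 2, 5G demand equals $\min\{1,\ell+\alpha x_2^2\}$, and one trial share bounds it from below. The profit, price and payoff comparisons of [1] then follow from explicit deviations, apart from three situations in which their strict forms are false. It remains to determine all parameters for which an active equilibrium exists.

## Appendix: Comparison With the Original Hypotheses

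We write the hypotheses of [1] in our units.

**Propositions 5–8 of [1].** The function $B$ vanishes at $0$ and $1$ and is strictly log-concave in between. Hence $\hat z$ is the only root in $(0,1)$ of
$$B'(z)/\alpha=4\alpha z^3-3\alpha z^2-2z+1,$$
which is the number $\hat x_2$ of [1]. Propositions 5–7 assume $v\ge3$, so (4) holds. Proposition 8 assumes
$$\frac{\sqrt{17}+23}{32}<\bar x<1,\qquad \alpha>\frac{4(1-\bar x)(2\bar x-1)^2}{(3\bar x-2)^2}.$$
For $z=\sqrt{(1-\bar x)/\alpha}$, these give $z<(3\bar x-2)/(4\bar x-2)<1$. Thus
$$B'(z)/\alpha=3\bar x-2-(4\bar x-2)z>0,$$
so $z<\hat z$, which is (4). This reformulation also appears in [1, Appendix E].

The cost condition in all four propositions is $c\le B(\hat z)=c^*$. Inactive equilibria therefore arise only at the endpoint $c=c^*$.

**Proposition 4 of [1].** For $3\alpha\ell\le1$, put
$$z_0=\frac{\ell}{1+\sqrt{1-3\alpha\ell}},\qquad \kappa(\ell)=\alpha\ell z_0(\ell-z_0+\alpha z_0^2)>0 .$$
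The hypotheses are $v<3$ and $c\le\kappa(\bar x)$. The last case of Example 1 satisfies them for small $c$, since there $3\alpha\bar x=7/8$.

Take $\ell=\bar x$. If $\bar x+\alpha z_0^2\le1$, then $\kappa(\bar x)=P(\bar x,z_0)\le c^*$. Otherwise $\kappa(\bar x)$ refers to a subscription above $1$ and can exceed $c^*$, in which case Example 2 applies. For instance, $\alpha=4/11$ and $\bar x=11/12$ give
$$\kappa(\bar x)=\tfrac{121}{1296}>\tfrac1{11}=\tfrac\alpha4>\max B .$$
The cost $c=1/11$ then meets the original hypothesis, yet nobody buys WiFi at any admissible prices.

**Proposition 9 of [1].** The hypotheses are $\alpha<1-\sqrt v$ and $\kappa(\bar x)<c<\kappa(\sqrt v)$. Our Proposition 4 gives the conclusion in every active equilibrium, using only the first hypothesis.

Activity cannot be dropped. For $\ell\le\sqrt v$, the function $P(\ell,\cdot)$ is here a cubic that vanishes at $0$, is negative at $1$, and has its local maximum at $z_0$. So $\kappa(\ell)=\max_zP(\ell,z)$, which increases strictly in $\ell$, and $\kappa(\bar x)=c^*$. Example 2 therefore applies throughout the stated cost interval.

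Moreover, $p_1^*\ge\pi_1^*\ge\bar\pi$, so an active equilibrium requires $c\le\kappa(\sqrt{v-\bar\pi})<\kappa(\sqrt v)$. Near the top of the interval, no equilibrium has a price cut.
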